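# Universal Linearity and Composability in Diffusion Models for Controllable Editing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-step editing in diffusion models rests on two empirical properties of the posterior mean predictor (PMP): it responds linearly to perturbations much larger than the noise level, and separate edits add up. Chen et al. observed both and proved a linearity bound for mixtures of low-rank Gaussians. We show that both properties hold for **every** data distribution, and we determine their range. At a typical noise level $\sigma$, (1) the PMP is linear along typical directions of any $r$-dimensional subspace up to distance $\sigma r^{1/4}$, and (2) among any $r$ orthogonal edits of length $O(\sigma)$, a random set of $r^{1/2-o(1)}$ of them composes additively, even if each edit is nonlinear. The bounds do not involve the ambient dimension, and the exponents $1/4$ and $1/2$ are optimal. The directions may be computed in any way from a slightly noisier copy of the image. We also show that the leading singular subspace of the Jacobian transfers across nearby noise levels.

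## 1 Introduction

Pretrained diffusion models can edit an image without further training. In LOCO Edit [CZG+24], the noisy image is shifted once along a direction extracted from the Jacobian of the PMP, and is then denoised. Chen et al. found that the response is nearly linear in the shift, that directions can be combined, and that they transfer across time steps. The linearity appeared for every dataset and architecture they tested.

The available theory does not explain this consistency. The bound in [CZG+24] treats Gaussians on orthogonal subspaces, and its constants grow with the dimension. For arbitrary data in $\mathbb R^d$, Gao and Jiao [GJ26b] showed that the guaranteed radius of analyticity is of order $\sigma\log d/\sqrt d$, and that this is optimal. Practical edits are orders of magnitude longer.

In this work, we reach edits much longer than $\sigma$ by studying typical directions at typical noise levels. Our finding is the following.

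> ***For any data distribution, the PMP is linear up to distance $\sigma r^{1/4}$ in an $r$-dimensional editing space, and about $\sqrt r$ edits compose. Neither exponent can be improved.***

**Benefits of the analysis.**

- **No data model.** We assume no smoothness, moments, manifold or mixture structure. A memorized training set is covered.
- **Composability beyond linearity.** Additivity holds at strengths where the individual edits need not be linear.
- **Matching counterexamples.** One construction shows that both exponents are sharp, and that our conditions on the noise level and on the choice of directions cannot be dropped.

Appendix B discusses earlier work and the origin of our tools.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\mathrm{St}(d,r)=\{V\in\mathbb R^{d\times r}:V^\top V=I_r\}$. The effect of an edit $a$ on a function $F$ is $D_aF(y)=F(y+a)-F(y)$. The letters $c,C$ and the symbol $\lesssim$ refer to absolute constants.

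## 2 Preliminaries on Diffusion Models

**Forward process.** Let $x\sim p_{\rm data}$. Dividing $x_t=\sqrt{\alpha_t}\,x+\sqrt{1-\alpha_t}\,z$ by $\sqrt{\alpha_t}$ gives
$$y_\gamma=x+\gamma^{-1/2}z,\qquad z\sim\mathcal N(0,I_d),\qquad \gamma=\alpha_t/(1-\alpha_t).$$
We index time by the signal-to-noise ratio $\gamma$. All levels are coupled by $\gamma y_\gamma=\gamma x+\widetilde W_\gamma$, where $\widetilde W$ is a Brownian motion independent of $x$. For $\gamma<\gamma'$, the image $y_\gamma$ is then $y_{\gamma'}$ plus fresh noise.

**Posterior mean predictor.** Let $f_\gamma(y)$ and $\Sigma_\gamma(y)$ be the mean and covariance of $x$ given $y_\gamma=y$. Let $u_\gamma$ be the log-density of $y_\gamma$. These exist for every $p_{\rm data}$, and
$$J_\gamma:=\nabla f_\gamma=\gamma\Sigma_\gamma,\qquad \nabla u_\gamma(y)=\gamma\,(f_\gamma(y)-y).$$
We often omit the index $\gamma$ and the argument $y=y_\gamma$.

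**Stochastic localization.** Write $\mathbb E_\gamma$ and $\mathrm{Cov}_\gamma$ for the posterior expectation and covariance, and put $m_\gamma=f_\gamma(y_\gamma)$. We use the filtering equation [Eld13, EM22]. There is a Brownian motion $W$ in the filtration of $(y_\gamma)$ such that, for $\gamma>0$ and $\psi$ of at most exponential growth,
$$d\,\mathbb E_\gamma[\psi(x)]=\mathrm{Cov}_\gamma(\psi(x),x)\cdot dW_\gamma. \tag{1}$$

## 3 Key Intuitions for Linearity & Composability

A shift much longer than $\sigma$ can make the posterior nearly singular to the original one. Expanding the likelihood ratio around $1$ is then of no use. Three ideas replace that expansion.

- **The error is the volatility of a scalar.** The interaction $D_aD_{a'}f$ of two edits is the diffusion coefficient, in $\gamma$, of the scalar $D_aD_{a'}u$. A process that stays in a window of width $\eta$ and has total drift $S$ has volatility at most about $\sqrt{S\eta}$. This removes the ambient dimension.
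- **The window is narrow.** Take $\sigma=1$ and spread an edit of length $\lambda$ over $r$ directions. The drift is of order $\lambda^2$. The window has width only $\lambda^2/\sqrt r$, because the posterior is typically a thin shell. The error is therefore $\lambda^2/r^{1/4}$.
- **The worst case is a stream of abrupt decisions.** Split the image into $\sqrt r$ blocks of $\sqrt r$ pixels, each drawn from a codebook. At a typical noise level, some block is about to commit to its codeword. An edit of length $r^{1/4}$ can reverse that decision.

## 4 Justification of Local Linearity, Composability, & Transferability

Our only standing assumption concerns the noise level.

**Assumption 1.** Fix $\sigma>0$. The ratio $\gamma$ is uniform on $[\sigma^{-2},2\sigma^{-2}]$, independently of $x$ and $\widetilde W$. We write $\langle\cdot\rangle$ for the expectation over $\gamma$, the noisy image and the edit, and $\mathbb E$ for the expectation at fixed $\gamma$.

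**Theorem 1 (Local linearity).** *Let $p_{\rm data}$ be any distribution on $\mathbb R^d$ and let $V\in\mathrm{St}(d,r)$. Let $a=\lambda Vg/\sqrt r$, where $g\sim\mathcal N(0,I_r)$ is independent of everything else.*

- *For every $\lambda>0$,*
$$\big\langle\,|f(y+a)-f(y)-J(y)a|\,\big\rangle\le \frac{C\lambda^2}{\sigma r^{1/4}}. \tag{2}$$
- *Let $k=\sqrt r+\mathbb E\operatorname{tr}(V^\top J_{1/(2\sigma^2)}V)$, so that $k\le 2r$. For $\lambda\le\sigma r^{1/4}$,*
$$\big\langle\,|f(y+a)-f(y)-J(y)a|\,\big\rangle\le \frac{C\lambda}{\sigma r^{1/4}}\cdot\lambda\sqrt{k/r}. \tag{3}$$

Here $a$ has a uniformly random direction in $\operatorname{range}(V)$ and typical length $\lambda$.

**Theorem 2 (Composability).** *Let $p_{\rm data}$ be any distribution on $\mathbb R^d$. Let $a_1,\dots,a_r$ be orthogonal vectors with $|a_i|\le L\sigma$, where $L\ge1$ and $r\ge4$. Let $0<m\le\sqrt r$, and let $\mathcal I$ contain each index independently with probability $m/r$. Then*
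$$\Big\langle\,\Big|f\Big(y+\sum_{i\in\mathcal I}a_i\Big)-f(y)-\sum_{i\in\mathcal I}\big(f(y+a_i)-f(y)\big)\Big|\,\Big\rangle\le e^{C(L^2+L\sqrt{\log r})}\,\frac{\sigma m}{r^{1/4}}. \tag{4}$$

The directions may come from other images, since we can condition on those. They may also come from a noisier copy of the image being edited.

**Corollary 1 (Image-dependent directions).** *Fix $\gamma_*>0$ and $\delta\in(0,1]$. Let $V$, or $a_1,\dots,a_r$, be any measurable function of $y_{\gamma_*}$. Let $\gamma-\gamma_*$ be uniform on $[\delta\gamma_*,2\delta\gamma_*]$, and multiply every edit by $\omega=1-\gamma_*/\gamma\in[\delta/2,2\delta]$. Then (2) and (4) hold conditionally on $y_{\gamma_*}$, with $\sigma=(\delta\gamma_*)^{-1/2}$.*

This covers singular vectors, masking, nullspace projection and text supervision, provided they are computed on the copy. The next result shows that leading singular directions of the copy remain responsive at the time of the edit. Let $\Pi_\gamma=J_\gamma(I+J_\gamma)^{-1}$, evaluated at $y_\gamma$. It is a soft projector onto the leading singular subspace.

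**Proposition 1 (Transferability across time steps).** *For every $p_{\rm data}$ and $\delta\in(0,1]$,*
$$\big\langle\|\Pi_{(1+\delta)\gamma}-\Pi_\gamma\|_F^2\big\rangle\le C\delta k_*,\qquad k_*:=\mathbb E\operatorname{tr}J_{\sigma^{-2}}.$$

The proofs are in Appendix C. We read the results as follows.

- **Linearity.** If $\|JV\|_F^2$ is of order $r$, the linear response has size $\lambda$. The relative error in (2) is then $\lambda/(\sigma r^{1/4})$.
- **Low-rankness.** Take $V=I_d$, and suppose $J$ is close to a projector of rank $k\ge\sqrt d$ over the relevant noise levels. The response is now only $\lambda\sqrt{k/d}$. By (3), the relative error is still $\lambda/(\sigma d^{1/4})$.
- **Composability.** For fixed $L$, a sum of $m$ orthogonal edits of length $L\sigma$ has length of order $\sigma\sqrt m$. Relative to this, the error in (4) is $r^{o(1)}(m/\sqrt r)^{1/2}$.
- **Transferability.** If $V$ consists of singular vectors of $J_{\gamma_*}$ with singular values at least $1/2$, then $\|J_\gamma V\|_F\ge\sqrt r/3-\|\Pi_\gamma-\Pi_{\gamma_*}\|_F$. For typical $\gamma_*$, the response in Corollary 1 thus has full size once $\delta\ll r/k_*$.
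- **Final images.** The exact reverse SDE started at $y+a$ has output mean $f(y+a)$. Both theorems therefore describe the mean final image of that sampler.

## 5 Sharpness of the Bounds

**Theorem 3.** *There are absolute constants $c,L>0$ such that the following hold for $\sigma=1$ and every large even $n$.*

1. ***Both exponents are optimal.*** *There is a finitely supported distribution with $r=d=n^2$ for which each of these events has probability at least $c$:*
   - *the Taylor error in (2) at $\lambda=8Lr^{1/4}$ exceeds $cr^{1/4}$;*
   - *the composition error in (4), with $a_i=Le_i$ and $m=\sqrt r$, exceeds $cr^{1/4}$.*
2. ***The noise level cannot be fixed.*** *There is a distribution with $r=d=n\lceil\sqrt n\rceil$ for which, at $\gamma=1$ and some $\lambda\asymp r^{1/6}$, the Taylor error exceeds $cr^{1/3}$ with probability at least $c$.*
3. ***The noisier copy is needed.*** *For the distribution in part 1, take $r=\lambda=1$ and let $V$ be a suitable top singular vector of $J(y)$ itself. The Taylor error exceeds $cn$ with probability at least $c$.*

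In part 1, the error is comparable to the length of the whole edit. The proof is in Appendix D.

## 6 Conclusion

We showed that local linearity and composability of the PMP follow from Gaussian denoising alone. Their universal ranges are $\sigma r^{1/4}$ in length and $r^{1/2-o(1)}$ in the number of edits. Within these ranges, random edits behave linearly and additively whatever the data are. Only behavior beyond these ranges, or along particular directions, can be evidence of special structure in the data.

## A Future Direction

Our results concern the exact PMP and random directions or subsets. They do not cover the Jacobian of a trained network, a long edit along one prescribed singular vector, or the deterministic DDIM output. They do not say that a direction has the same meaning on unrelated images. We have not optimized the constants, and we do not know whether the factor $r^{o(1)}$ in (4) can be removed.

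## B Discussion on Related Works

**Regularity of the PMP.** Chen et al. [CZG+24] identified the phenomena studied here, and derived composability heuristically from linearity. The closest distribution-free results are those of Gao and Jiao [GJ26a, GJ26b]. They control all directions and all Taylor orders at once, on a ball that shrinks with $d$. We control the first-order expansion in typical directions, at a radius that grows with the dimension. To our knowledge, no earlier distribution-free result gives linearity at distances much larger than $\sigma$, or additivity of finite edits.

**Averaging over the noise level.** Integrated covariance bounds such as (9) below are standard [Eld13, EM22, BDDD24, Wai26]. Averaging over a channel parameter is also the usual route to overlap concentration [Bar19]. Inequality (7) is a case of Verdú's mismatched estimation formula [Ver10]. Lemma 2 is an occupation-time argument of Itô–Tanaka type. Identity (8) is the integrated Bochner formula [BE85], and (14) is a discrete analogue in the spirit of [CDP09].

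**Codebook examples.** Xun and Price [XP26] used codebooks for sampling lower bounds. That one codebook is undecided with probability of order $1/n$ appears in [WZ26, Proposition A.1]. The isoperimetric improvement to $n^{-1/2}$ at one noise level appears in [GJ26b, Proposition 6.1]. Appendix D reproves both facts, combines many blocks at staggered scales, and analyzes finite edits.

## C Proofs in Section 4

By scaling, take $\sigma=1$. In Theorems 1 and 2 we may assume that $x$ is bounded. Indeed, condition on $|x|\le R$ and let $R\to\infty$. The density, PMP and Jacobian converge pointwise, so Fatou's lemma applies. Optimality of the posterior mean shows that conditioning increases $k$ by a factor of at most $1/\mathbb P(|x|\le R)$.

Random edits are independent of $(x,\widetilde W)$, and we include them in the initial $\sigma$-field. We also write $\langle F\rangle_+=\int_{1/2}^2\mathbb EF\,d\gamma$ and $\|F\|_p=\langle|F|^p\rangle_+^{1/p}$.

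### C.1 Three Lemmas

For $a\in\mathbb R^d$, define
$$\beta_\gamma(a)=\log\mathbb E_\gamma e^{\gamma a\cdot(x-m_\gamma)}=D_au-a\cdot\nabla u+\tfrac\gamma2|a|^2 .$$

**Lemma 1.** *For any data distribution, $\beta_\gamma(a)\ge0$ and $\mathbb E\beta_\gamma(a)\le\gamma|a|^2/2$. Moreover, for $1/2\le s\le s'\le2$,*
$$d\beta_\gamma(a)=(D_af-Ja)\cdot dW+\big(a\cdot D_af-\tfrac12|D_af|^2\big)d\gamma, \tag{5}$$
$$\mathbb E\beta_{s'}(a)+\tfrac12\int_s^{s'}\mathbb E|D_af|^2d\gamma\le\mathbb E\beta_s(a)+\int_s^{s'}\mathbb E[a\cdot D_af]\,d\gamma, \tag{6}$$
$$\langle|D_af-a|^2\rangle_+\le2|a|^2. \tag{7}$$

*Proof.* Jensen's inequality gives $\beta\ge0$. Since $\mathbb Ee^{D_au}=1$, it also gives $\mathbb ED_au\le0$. Together with $\mathbb E\nabla u=0$, this bounds $\mathbb E\beta$.

For fixed $\xi$, let $m^\xi_\gamma$ be the mean of the posterior tilted by $e^{\xi\cdot x}$. By (1) and Itô's formula,
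$$d\log\mathbb E_\gamma e^{\xi\cdot x}=(m^\xi_\gamma-m_\gamma)\cdot dW-\tfrac12|m^\xi_\gamma-m_\gamma|^2d\gamma .$$
Taking $\xi=\gamma a$ gives $m^\xi_\gamma=f(y+a)$ and adds the drift $a\cdot f(y+a)$. Subtracting $d(\gamma a\cdot m_\gamma)=a\cdot m_\gamma\,d\gamma+Ja\cdot dW$ proves (5).

The drift in (5) equals $\frac12|a|^2-\frac12|D_af-a|^2$. Hence
$$\beta_\gamma(a)-\tfrac\gamma2|a|^2+\tfrac12\int_{1/2}^\gamma|D_af-a|^2$$
is a local martingale bounded below on $[1/2,2]$, and so a supermartingale. This gives (7). Expanding the square, which is now known to be integrable, gives (6). ∎

**Lemma 2.** *Let $dN=\rho\cdot dW+v\,d\gamma$ on $[1,2]$, with $\langle|\rho|^2\rangle<\infty$. Suppose that $\eta>0$ and*
$$\mathbb E|N_1|+\mathbb E|N_2|+\langle|v|\rangle\le S,\qquad\langle\min(|N|,1)^{4/3}\rangle\le\eta^{4/3}.$$
*Then $\langle|\rho|\mathbf 1_{|N|\le1}\rangle\lesssim\sqrt{S\eta}$. Also, $\langle|T|\mathbf 1_{|N|>1}\rangle\le\sqrt{S\eta}$ whenever $\langle|T|^2\rangle\le S$.*

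*Proof.* Let $F(0)=F'(0)=0$ and $F''(w)=(\eta+|w|)^{-4/3}$, so that $|F'|\le3\eta^{-1/3}$. Itô's formula gives $\langle|\rho|^2F''(N)\rangle\le6S\eta^{-1/3}$. By Cauchy–Schwarz,
$$\langle|\rho|\mathbf 1_{|N|\le1}\rangle^2\le6S\eta^{-1/3}\big\langle(\eta+\min(|N|,1))^{4/3}\big\rangle\lesssim S\eta .$$
The second claim follows from Cauchy–Schwarz and $\langle\mathbf 1_{|N|>1}\rangle\le\min(1,\eta^{4/3})\le\eta$. ∎

The last lemma says that the posterior is a thin shell. Put
$$B=V^\top\Sigma V,\qquad b=\operatorname{tr}B,\qquad Q(x,y)=|V^\top(x-f(y))|^2-b(y).$$

**Lemma 3.** *For $\gamma\in[1/2,2]$, we have $\mathbb EQ^2\lesssim r+\mathbb E\|B\|_F^2$.*

*Proof.* By scaling, take $\gamma=1$. Let $\zeta=V^\top(y-x)\sim\mathcal N(0,I_r)$, and set
$$s=V^\top\nabla u=-\mathbb E[\zeta\mid y],\qquad H=V^\top\nabla^2u\,V=B-I_r .$$
Since $V^\top(x-f)=-(\zeta+s)$,
$$\mathbb EQ^2=\mathbb E\operatorname{Var}(|\zeta|^2+2s\cdot\zeta\mid y)\le4r+8\,\mathbb E\,s^\top Bs .$$

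Let $p=e^u$, and take all derivatives along $V$. Then $\nabla^2p/p=H+ss^\top$. Two integrations by parts give
$$\mathbb E(\operatorname{tr}H+|s|^2)^2=-\mathbb E\,s\cdot\nabla\operatorname{tr}H-2\,\mathbb E\,s^\top Hs=\mathbb E\|H\|_F^2-\mathbb E\,s^\top Hs. \tag{8}$$
There are no boundary terms, because each derivative of $u$ is a polynomial in posterior moments of $\zeta$ and so has finite moments of all orders.

The left side of (8) is nonnegative. Therefore
$$\mathbb E\,s^\top Bs\le\mathbb E|s|^2+\mathbb E\|H\|_F^2\le2r+\mathbb E\|B\|_F^2. \qquad∎$$

### C.2 Proof of Theorem 1

Let $T=D_af-Ja$ and $\varepsilon=\lambda^2/r$. The posterior mean is at least as accurate as $y$, so $\gamma\,\mathbb Eb\le r$ and $k\le2r$. By (1),
$$db=G\cdot dW-\|\Sigma V\|_F^2\,d\gamma,\qquad G_\gamma=\mathrm{Cov}_\gamma\big(|V^\top(x-m_\gamma)|^2,x\big).$$
Thus $\mathbb Eb_\gamma$ is nonincreasing. Together with Lemma 3, this gives
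$$\mathbb Eb_\gamma\le2k\ \ (\gamma\ge\tfrac12),\qquad\langle\|\Sigma V\|_F^2\rangle_+\le2k,\qquad\|Q\|_2\lesssim\sqrt r. \tag{9}$$

By (7) and (9), $\langle|T|\rangle\lesssim\lambda$. This proves (2) for $\lambda\ge r^{1/4}$, so it remains to prove (3). If $\lambda\le r^{1/4}$ and $\varepsilon>1/8$, then $r<64$ and $\lambda\gtrsim1$, and the same crude bound suffices. Assume from now on that $\varepsilon\le\min(1/8,r^{-1/2})$.

Realize $a$ as the endpoint of a standard Brownian motion $(a_s)_{s\le\varepsilon}$ in $\operatorname{range}(V)$. By (7), $\|D_{a_s}f\|_2\lesssim\lambda$.

**First, we show that the edit barely changes $b$.** Expanding a square gives
$$b(y+a_s)-b(y)=R_s+|V^\top D_{a_s}f|^2, \tag{10}$$
where
$$R_s=Q(x,y)-Q(x,y+a_s)-2\,(V^\top D_{a_s}f)\cdot V^\top(x-f(y)).$$
We claim that $\|R_s\|_{4/3}\lesssim\sqrt r$. The first term is covered by (9).

For the second term, let $h$ be the density of $(x,y+a_s)$ with respect to $(x,y)$. As $\gamma s\le1/4$, a Gaussian integral gives
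$$\mathbb Eh^3=\big[(1+\gamma s)^{-1}(1-2\gamma s)^{-1/2}\big]^r\le e^{C\varepsilon^2r}\lesssim1 .$$
By Hölder's inequality, $\langle|Q|^{4/3}h\rangle_+\lesssim\|Q\|_2^{4/3}$.

The inner product in the third term has conditional second moment at most $|D_{a_s}f|^2\|B\|_F$, given $(y,a_s)$. By conditional Jensen and Hölder, its $L^{4/3}$ norm is at most
$$\|D_{a_s}f\|_2\,\langle\|B\|_F^2\rangle_+^{1/4}\lesssim\lambda r^{1/4}\le\sqrt r .$$
This proves the claim. Since $\lambda^2\le\sqrt r\le k$, equation (10) also gives
$$\langle b(y+a_s)\rangle_+\lesssim k. \tag{11}$$

**Second, we find a scalar that stays in a narrow window.** Let
$$N_\gamma=\beta_\gamma(a)-\tfrac12\varepsilon\gamma^2b(y).$$
As a function of $a$, $\beta_\gamma$ has gradient $\gamma D_af$, and its Laplacian along $V$ is $\gamma^2b(y+a)$. Itô's formula in $s$ and (10) give
$$N_\gamma=\gamma\int_0^\varepsilon D_{a_s}f\cdot da_s+\frac{\gamma^2}2\int_0^\varepsilon R_s\,ds+\frac{\gamma^2}2\int_0^\varepsilon|V^\top D_{a_s}f|^2ds .$$
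The first term has $L^2$ norm $\lesssim\sqrt\varepsilon\,\lambda=\varepsilon\sqrt r$. The second has $L^{4/3}$ norm $\lesssim\varepsilon\sqrt r$. The third, call it $U$, satisfies $\langle\min(U,1)^2\rangle\le\langle U\rangle\lesssim\varepsilon^2r$. So we may take $\eta=C\varepsilon\sqrt r$ in Lemma 2.

**Third, we bound the drift of $N$.** We have $a\cdot D_af\ge0$ because $J\succeq0$. Itô's formula in $s$ and Gaussian integration by parts give
$$\mathbb E\beta_\gamma(a)=\frac{\gamma^2}2\int_0^\varepsilon\mathbb Eb(y+a_s)\,ds,\qquad\mathbb E[a\cdot D_af]=\varepsilon\gamma\,\mathbb Eb(y+a).$$
By (11), both have integral $\lesssim\varepsilon k$ over $[1/2,2]$. Choose a starting time in $[1/2,1]$ at which $\mathbb E\beta\lesssim\varepsilon k$, and apply (6) from there. This yields
$$\mathbb E\beta_1(a)+\mathbb E\beta_2(a)+\langle|D_af|^2\rangle\lesssim\varepsilon k .$$

By (5), $dN=\rho\cdot dW+v\,d\gamma$ with
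$$\rho=T-\tfrac12\varepsilon\gamma^2G,\qquad v=a\cdot D_af-\tfrac12|D_af|^2-\varepsilon\gamma b+\tfrac12\varepsilon\gamma^2\|\Sigma V\|_F^2 .$$
Here $G$ is bounded because $x$ is. By (9), Lemma 2 applies with $S=C\varepsilon k$, and also $\langle|T|^2\rangle\le S$. Splitting according to whether $|N|\le1$ gives
$$\langle|T|\rangle\lesssim\varepsilon\sqrt k\,r^{1/4}+\varepsilon\langle|G|\rangle. \tag{12}$$

**Finally, we bound $G$.** Let $\tau=\sqrt r/(2k)\le1/2$. For $\gamma\in[1,2]$ and $t\in[\gamma-\tau,\gamma]$,
$$G_\gamma=\mathrm{Cov}_\gamma\big(|V^\top(x-m_t)|^2,x\big)-2\,\Sigma_\gamma VV^\top(m_\gamma-m_t).$$
Average over $\gamma$ and over uniform $t\in[\gamma-\tau,\gamma]$.

For fixed $t$, the first term is the diffusion coefficient of the martingale $\mathbb E_\gamma|V^\top(x-m_t)|^2$, $\gamma\ge t$. The expected quadratic variation of this martingale is at most $\mathbb EQ_t^2$, where $Q_t$ is $Q$ at level $t$. So the averaged second moment of the first term is at most $\|Q\|_2^2/\tau\lesssim r/\tau$.

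For the second term,
$$\mathbb E|V^\top(m_\gamma-m_t)|^2=\mathbb Eb_t-\mathbb Eb_\gamma\le\mathbb Eb_{\gamma-\tau}-\mathbb Eb_\gamma ,$$
whose integral over $[1,2]$ is at most $2\tau k$. By Cauchy–Schwarz and (9),
$$\langle|G|\rangle\lesssim\sqrt{r/\tau}+k\sqrt\tau\lesssim\sqrt k\,r^{1/4}.$$
Substituting in (12) gives $\langle|T|\rangle\lesssim\lambda^2\sqrt k\,r^{-3/4}$, which is (3). ∎

### C.3 Proof of Theorem 2

Write $\Gamma$ for any quantity of the form $e^{C(L^2+L\sqrt{\log r})}$. It absorbs fixed powers of $L$ and $\log r$. Let $\varphi(w)=e^{-w}-1+w$, and note that
$$\tfrac13\min(w^2,1)\le\varphi(w)\le w^2e^{|w|}.$$

**First, we bound the interaction of single edits.** Let $N_{ij}=D_{a_i}D_{a_j}u(y)$. We claim that for every data distribution, bounded or not,
$$\sum_{i,j}\langle\varphi(N_{ij})\rangle\le\Gamma r. \tag{13}$$

We have $e^{D_au}=\mathbb E_\gamma\, e^{-\gamma a\cdot(y-x)-\gamma|a|^2/2}$. Jensen's inequality therefore gives $\mathbb Ee^{pD_au}\le e^{\gamma(p^2-p)|a|^2/2}$ for $|p|\ge1$. Since $N_{ij}=D_{a_i+a_j}u-D_{a_i}u-D_{a_j}u$, Hölder's inequality gives
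$$\mathbb Ee^{p|N_{ij}|}\le2e^{C_0p^2L^2}\qquad(p\ge1).$$
Put $M=2\sqrt{\log r}$ and
$$\mathcal E_{ij}=\{|a_j\cdot(y-x)|\le LM,\ \ |N_{ij}|\le(C_0+1)(L^2+LM)\}.$$
A Gaussian tail bound and Markov's inequality with $p=1+M/L$ give $\mathbb P(\mathcal E_{ij}^c)\le4r^{-2}$. By Cauchy–Schwarz, $\mathbb E[\varphi(N_{ij});\mathcal E_{ij}^c]\le\Gamma/r$. These terms contribute $\Gamma r$ to (13).

On $\mathcal E_{ij}$ we have $\varphi(N_{ij})\le\Gamma N_{ij}^2$. With $F_i=D_{a_i}f-a_i$,
$$N_{ij}=\gamma\int_0^1a_j\cdot F_i(y+ta_j)\,dt .$$
On $\mathcal E_{ij}$, the noise density at $y-x$ is at most $e^{2LM+L^2}$ times its value at $y-x+ta_j$. A change of variables gives
$$\mathbb E[N_{ij}^2;\mathcal E_{ij}]\le\Gamma\,\mathbb E(a_j\cdot F_i(y))^2 .$$
By orthogonality and (7), $\sum_j\langle(a_j\cdot F_i)^2\rangle\le L^2\langle|F_i|^2\rangle\le2L^4$. Summing over $i$ proves (13).

**Second, we pass to groups of edits through the entropy.** For $q\le1$, let $A=\sum_iK_ia_i$ with independent $K_i\sim\mathrm{Poisson}(q)$. At fixed $\gamma$, let $p_q$ be the density of $y+A$ and let $\mathcal H(q)=-\int p_q\log p_q$. Then $\partial_qp_q=\sum_i\big(p_q(\cdot-a_i)-p_q\big)$.

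Let $N^q_{ij}=D_{a_i}D_{a_j}\log p_q(y+A)$. This is $N_{ij}$ for the data $x+A$. Translating the integration variable gives
$$\mathbb Ee^{-N^q_{ij}}=\int\frac{p_q(w-a_i)\,p_q(w-a_j)}{p_q(w)}\,dw,\qquad\sum_{i,j}\mathbb EN^q_{ij}=\int(\partial_q^2p_q)\log p_q .$$
Hence
$$-\mathcal H''(q)=\int\frac{(\partial_qp_q)^2}{p_q}+\int(\partial_q^2p_q)\log p_q=\sum_{i,j}\mathbb E\varphi(N^q_{ij}). \tag{14}$$
Differentiation under the integral is justified by Fubini's theorem. The exponential moments above are bounded uniformly in $q$, $\log p_q$ grows at most quadratically, and $y+A$ has all moments.

Let $q\le1/2$, and let $A'$ be an independent copy of $A$. Define
$$N^\circ=\log\frac{p_0(y)\,p_{2q}(y+A+A')}{p_q(y+A)\,p_q(y+A')} .$$
Substituting $w=y+A+A'$ gives
$$\mathbb Ee^{-N^\circ}=\int\frac{\mathbb Ep_q(w-A)\ \mathbb Ep_q(w-A')}{p_{2q}(w)}\,dw=\int p_{2q}=1 .$$
Therefore
$$\mathbb E\varphi(N^\circ)=\mathbb EN^\circ=2\mathcal H(q)-\mathcal H(0)-\mathcal H(2q)=-\int_0^q\!\!\int_0^q\mathcal H''(q_1+q_2)\,dq_1dq_2 .$$
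By (13) and (14), $\langle\varphi(N^\circ)\rangle\le\Gamma q^2r$.

**Third, we return to the original density.** The variable $R=\log(p_q/p_0)(y+A)$ satisfies $\mathbb Ee^{-R}=1$, so $\mathbb E\varphi(R)=\mathrm{KL}(p_q\|p_0)$. By data processing and orthogonality,
$$\mathrm{KL}(p_q\|p_0)\le\sum_i\mathrm{KL}(\zeta+l_iK_i\,\|\,\zeta),\qquad\zeta\sim\mathcal N(0,1),\quad l_i^2=\gamma|a_i|^2\le2L^2 .$$
Split each mixture into $\{K_i\le1\}$ and $\{K_i\ge2\}$, and use convexity of KL. The first part contributes at most its $\chi^2$ divergence, which is at most $q^2(e^{l_i^2}-1)$. The second contributes at most $\frac12l_i^2\,\mathbb E[K_i^2;K_i\ge2]\le l_i^2q^2$. Thus $\mathrm{KL}(p_q\|p_0)\le\Gamma q^2r$, and likewise for $2q$.

Now let $N=D_AD_{A'}u(y)$. It differs from $N^\circ$ by a signed sum of three variables of the type $R$. Hence
$$\langle\min(N^2,1)\rangle\le\Gamma q^2r .$$
Moreover,
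$$N=\beta(A+A')-\beta(A)-\beta(A')-\gamma A\cdot A' .$$
By (5), the diffusion coefficient of $N$ is $\rho=D_AD_{A'}f$. Lemma 1 bounds the endpoint terms, the drift and $\langle|\rho|^2\rangle$ by $C\,\mathbb E|A|^2\le\Gamma qr$. Both parts of Lemma 2, with $T=\rho$, $S=\Gamma qr$ and $\eta=\Gamma q\sqrt r$, give
$$\langle|D_AD_{A'}f|\rangle\le\Gamma q\,r^{3/4}. \tag{15}$$

**Finally, we halve the set of edits repeatedly.** Let $\Delta(K)=D_Af-\sum_iK_iD_{a_i}f$ and $e(q)=\langle|\Delta(K)|\rangle$. Since
$$\Delta(K+K')=\Delta(K)+\Delta(K')+D_AD_{A'}f,$$
inequality (15) gives
$$\frac{e(2q)}{2q}\le\frac{e(q)}q+\Gamma r^{3/4}.$$

Let $|K|=\sum_iK_i$. We have $\Delta(K)=0$ when $|K|\le1$. So (7) gives $e(q)\lesssim L\,\mathbb E[|K|;|K|\ge2]\le L(qr)^2$, and $e(q)/q\lesssim L$ for $q\le r^{-2}$. After $O(\log r)$ halvings, we obtain $e(q)\le\Gamma qr^{3/4}$ for all $q\le1$.

Take $q=m/(r-m)\le2m/r$. The event that all $K_i\le1$ has probability
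$$\big(e^{-q}(1+q)\big)^r\ge e^{-q^2r/2}\ge e^{-2}.$$
Conditionally on it, the $K_i$ are independent Bernoulli variables with mean $m/r$. The left side of (4) is therefore at most $e^2\,e(q)\le\Gamma m\,r^{-1/4}$. ∎

### C.4 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Condition on $y_{\gamma_*}$ and put $\tau=\gamma-\gamma_*$. Then $\tilde y=(\gamma y_\gamma-\gamma_*y_{\gamma_*})/\tau$ is a Gaussian observation at ratio $\tau$ of data drawn from the posterior given $y_{\gamma_*}$. Let $\tilde f$ be the PMP for these data. Since $\gamma\omega=\tau$, Bayes' rule gives $\tilde f_\tau(\tilde y+a)=f_\gamma(y_\gamma+\omega a)$ for every $a$. The directions are now fixed, so Theorems 1 and 2 apply to $\tilde f$. ∎

*Proof of Proposition 1.* Let $P=I+J_\gamma$ and $P'=I+J_{(1+\delta)\gamma}$, so that $\Pi_\gamma=I-P^{-1}$. The function $-\log\det$ is $1$-strongly convex in Frobenius norm on $\{0\prec M\preceq I\}$. Expanding it at $P'^{-1}$ gives
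$$\tfrac12\|P^{-1}-P'^{-1}\|_F^2\le\log\det P-\log\det P'+\operatorname{tr}\big((P'-P)P^{-1}\big).$$

The law of total covariance gives $\mathbb E[P'-P\mid y_\gamma]\preceq\delta J_\gamma$. It also gives $\mathbb E\operatorname{tr}J_\gamma\le2k_*$ on $[1,2]$. The trace term therefore has mean at most $2\delta k_*$.

Let $\Omega(\gamma)=\mathbb E\log\det(I+J_\gamma)$, which lies between $0$ and $\mathbb E\operatorname{tr}J_\gamma$. Then
$$\int_1^2\big[\Omega(\gamma)-\Omega((1+\delta)\gamma)\big]\frac{d\gamma}\gamma\le\int_1^{1+\delta}\Omega(\gamma)\frac{d\gamma}\gamma\le2\delta k_* .$$
Integrate the first inequality against $d\gamma/\gamma$, and use $1/\gamma\ge1/2$ on its left side. ∎

## D Proofs in Section 5

**The codebook.** By the Gilbert–Varshamov bound, for some $c_0>0$ and all large even $n$ there is a linear code $\mathcal C_0\subset\{\pm1\}^{n/2}$ with relative distance at least $1/4$ and at least $e^{c_0n}+1$ words. Let $\mathcal C=\{(v,-v):v\in\mathcal C_0\}$. Distinct $w,w'\in\mathcal C$ satisfy $w\cdot w'\le n/2$, and $w'_i-w_i=2$ for at least $n/8$ coordinates. Coordinate sign changes act transitively on $\mathcal C$.

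A *block* is the data $\theta w$, with $w$ uniform on $\mathcal C$ and $\theta>0$ a fixed scale. Given $y=\theta w+\gamma^{-1/2}z$, the log-odds of the true word are
$$\ell(y)=-\log\sum_{w'\ne w}e^{\gamma\theta(w'-w)\cdot y}.$$
Let $\pi=1/(1+e^\ell)$. Let $\nu$ be the posterior conditioned on $w'\neq w$, and let $\bar w$ be its mean. Then $\sqrt n/2\le|\bar w-w|\le2\sqrt n$, so at every point $y$,
$$\tfrac12\pi\theta\sqrt n\le|f(y)-\theta w|\le2\pi\theta\sqrt n,\qquad\operatorname{tr}J\le4\gamma\theta^2n\pi. \tag{16}$$

**Critical blocks.** Choose $s_0\in(0,1)$ with $4s_0+2s_0^2<c_0$. Put $s=\sqrt\gamma\,\theta$ and $h=\gamma\theta L$. Call the block *critical* if $s\in[s_0,10]$ and $\ell\in[3h,3h+1]$. In that case $h\ge s_0L$. We fix $L$ so that $s_0L$ is a large constant, and then take $n$ large.

The exponents in $\ell$ equal $s(w'-w)\cdot z-s^2(n-w\cdot w')$. The event $|z|\le2\sqrt n$ has probability at least $3/4$, and on it
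$$n\big(s^2/2-4s-\log2\big)\le\ell\le n\big(2s^2+4s-c_0\big).$$
On this event, for fixed $\gamma\in[1,2]$, the function $s\mapsto\ell-3h$ is negative at $s_0$, exceeds $1$ at $10$, and is $Cn$-Lipschitz in between. If $\theta$ is uniform on $[s_0/2,10]$, the block is therefore critical with probability at least $c/n$.

Take $n$ independent blocks with independent scales. Some block is critical with probability at least $c$. By averaging, we can fix the scales so that this still holds under Assumption 1. This defines $p_{\rm data}$ on $\mathbb R^{n^2}$. Its PMP acts on each block separately, so it suffices to bound the error in the first critical block.

**Part 1, linearity.** At $\lambda=8Lr^{1/4}$, each coordinate of $a$ has variance $\varepsilon=64L^2/n$. By Jensen's inequality,
$$\ell(y+a)\le\ell(y)-\gamma\theta\,a\cdot(\bar w-w).$$
The last term is Gaussian with standard deviation at least $4h\ge3h+1$. So $\ell(y+a)\le0$ with probability at least $0.15$. By (16), we then have $|f(y+a)-\theta w|\ge\theta\sqrt n/4$.

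On the other hand, (16) gives
$$|f(y)-\theta w|\le2e^{-3h}\theta\sqrt n,\qquad\mathbb E_a|Ja|\le\sqrt\varepsilon\operatorname{tr}J\le32he^{-3h}\theta\sqrt n .$$
As $h$ is large, Markov's inequality shows that the Taylor error exceeds $\theta\sqrt n/8$ with probability at least $0.1$. This suffices, since $\sqrt n=r^{1/4}$.

**Part 1, composability.** Each coordinate is edited with probability $1/n$. With probability at least $c$, exactly two coordinates $i,j$ of the critical block are edited, and they form a uniform pair.

Over this pair, the mass $\nu\{w'_i-w_i=w'_j-w_j=2\}$ has mean at least $1/100$. It is therefore at least $1/200$ with probability at least $1/200$. In that case,
$$\ell(y+a_i+a_j)\le3h+1-4h+\log200\le0 .$$
A single edit lowers $\ell$ by at most $2h$, so $\ell\ge h$ at $y$, $y+a_i$ and $y+a_j$. By (16),
$$|D_{a_i}D_{a_j}f|\ge\theta\sqrt n\,\big(\tfrac14-6e^{-h}\big)\ge\theta\sqrt n/8 .$$

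**Part 2.** Fix $\gamma=1$. By symmetry, the law of $\ell$ does not depend on $w$. It has no atoms, because $\ell$ is a nonconstant analytic function of $z$. Hence $\mathbb P(\ell\le3h)$ is continuous in $\theta$. It is at least $3/4$ at $\theta=s_0$ and at most $1/4$ at $\theta=10$. Choose $\theta$ so that it equals $1/2$.

The function $\ell$ is $20\sqrt n$-Lipschitz in $z$. By Gaussian isoperimetry, the $t$-neighborhood of a set of measure $1/2$ has measure at least $\Phi(t)$, where $\Phi$ is the standard normal distribution function. So the block is critical with probability at least
$$\Phi\big(1/(20\sqrt n)\big)-\tfrac12\ge c/\sqrt n .$$
Take $\lceil\sqrt n\rceil$ independent blocks and repeat the linearity argument with $\varepsilon=64L^2/n$. Now $\lambda=\sqrt{\varepsilon r}\asymp r^{1/6}$, while the error is at least $c\sqrt n\asymp r^{1/3}$.

**Part 3.** In a critical block, $\pi$ is bounded away from $0$ and $1$. The posterior variance of $w'\cdot w/\sqrt n$ is at least $\pi(1-\pi)n/4$, so $\|J\|_{\rm op}\ge cn$.

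Since $J$ is block diagonal, we can choose a top singular vector $V$ supported in one block. For $a=Vg$ we have $|Ja|\ge cn|g|$, whereas $|D_af|\le20\sqrt n$. On the event $|g|\ge1$, the Taylor error is at least $cn/2$ for large $n$. ∎
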